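# On the Lazy Training of Deep Networks: An Entropy Barrier Separates Gaussian from Orthogonal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal and Gaussian weights have the same neural tangent kernel (NTK) at infinite width. This has been taken to mean that orthogonality cannot help in lazy training. We prove that it can help by a factor superpolynomial in the depth, even when the width far exceeds the depth, once the input and output dimensions are comparable to the width.

The cause is a loss of entropy. With any 1-Lipschitz activation bounded by one, $m$ Gaussian layers of width $n$ and unit gain map the whole cube into a set of metric entropy $O(n\log^2(m/r)/m)$ at resolution $r\sqrt n$. The bound holds simultaneously for all weights within relative distance $1/\mathrm{poly}(m)$ of the initialization. Consequently, no network near a deep Gaussian initialization does appreciably better than the zero predictor on high-dimensional sub-Gaussian labels, whatever the inputs and the optimizer.

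We apply this to lazily scaled tanh networks of depth $L$ in the dynamical isometry regime. From orthogonal weights, gradient descent learns the identity map in a number of steps independent of depth and dimension. From Gaussian weights, every stable run with non-increasing learning rates needs $\exp(\Omega(\sqrt L))$ steps.

## 1 Introduction

Whether a deep network can be trained depends on how it is initialized. Mean field theory [2, 3] identifies the weight variances at which signals neither explode nor vanish on average. *Dynamical isometry* [4, 5] asks for more: all singular values of the input-output Jacobian should be of order one. In a tanh network this calls for orthogonal weights and small pre-activations, and in experiments it speeds up training greatly.

For linear networks the benefit is a theorem. Hu, Xiao and Pennington [6] proved that Gaussian initialization is very slow when the width is much smaller than the depth, while the width needed by orthogonal initialization does not depend on the depth.

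Huang, Du and Xu [1] took up the nonlinear case through the NTK [8]. They showed that both initializations have the same kernel at infinite width, and concluded that orthogonality can be effective only outside the lazy regime. Later finite-width studies [10] also locate the difference at depths comparable to the width.

The limit in [1] keeps the dimension of the data fixed. Dynamical isometry, however, concerns a number of directions proportional to the width. It is therefore natural to test it on tasks that use that many directions, such as autoencoding or denoising. We do so and reach the opposite conclusion: over a wide range of output scales, our lower bound on the advantage of orthogonal weights grows as training becomes lazier. Our contributions are as follows.

- We prove that the range of a deep nonlinear Gaussian network has small metric entropy, uniformly over a large neighborhood of the initialization (Theorem 1).
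- We deduce that this neighborhood contains no accurate network for high-dimensional labels (Theorem 2). The result makes no assumption on the inputs, the sample size or the algorithm. Orthogonal initialization has an accurate network much closer by (Proposition 1).
- We prove that lazy training of orthogonal tanh networks matches any given contractive linear predictor at a rate independent of depth and dimension (Theorem 3). Together, these results give a separation of $O(1)$ against $\exp(\Omega(\sqrt L))$ steps (Theorem 4).

## 2 Related Work

The closest result is the lower bound of [6]. It concerns linear networks of width $O(L^{1-\gamma})$, where the whole product of weight matrices is exponentially small. In our setting the width is much larger than the depth, and neither the signal nor the gradient vanishes. For Gaussian linear networks, Du and Hu [7] give a sufficient width that grows with both the depth and the data dimensions.

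For nonlinear networks, Day, Kahn and Roberts [10] and Guillen and Gerken [11] study expansions in $1/n$ and find that orthogonal weights stop fluctuations from growing with depth. Their results describe statistics at initialization. We know of no earlier superpolynomial separation in training time for nonlinear networks that are wider than they are deep.

It is well known that products of Gaussian matrices lose effective rank [4, 12]. Rank is not enough here, because a nonlinearity can bend a low-dimensional set until it spans the whole space. Formulas for the information transmitted by random multilayer networks appear in [13, 14]. They assume that the signal is independent of the random weights, and do not cover perturbations chosen after seeing those weights.

We measure size by the Wills functional, using Vitale's Gaussian representation [15] and Mourtada's contraction inequality [16]. For convex bodies, its behavior under Gaussian maps follows from Tsirelson's formula for intrinsic volumes [17]. Our Lemma 2 is a one-sided substitute for arbitrary sets. Its proof applies Gordon's inequality [18] to exponential moments, a device used by Stojnic [19]. Its exponent is the one familiar from replica formulas for random linear channels [14]. The proof of Theorem 3 follows the lazy training argument of Chizat, Oyallon and Bach [9].

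## 3 Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The covering number $N(S,\rho)$ is the least number of closed balls of radius $\rho$, centered in $S$, that cover $S$. Its logarithm is the *metric entropy*.

### 3.1 Networks and Parameterization

We consider fully-connected networks with $L$ layers, width $n$, and input and output dimension $d$, where $2\le d\le n$. In ntk-parameterization,

$$
h^1=\sqrt{q/d}\;\omega^1x+b^1,\qquad h^l=\frac{\sigma}{\sqrt n}\,\omega^lx^{l-1}+b^l\quad(2\le l\le L-1),\qquad x^l=\phi(h^l).
$$

The output is $f_\theta(x)=Vx^{L-1}$, with readout matrix $V=\omega^L/\sqrt{qn}$ and $\theta=(\omega^1,\dots,\omega^L)$. Here $\sigma$ is the gain and $q$ sets the variance of the first pre-activations. The activation $\phi:\mathbb R\to[-1,1]$ is always 1-Lipschitz.

Under *Gaussian initialization*, all entries of $\theta_0$ are independent $\mathcal N(0,1)$ variables.

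### 3.2 Dynamical Isometry and Orthogonal Initialization

Under *orthogonal initialization*, the matrices $\omega_0^l/\sqrt n$ are independent and Haar distributed. They have orthonormal columns for $l<L$ and orthonormal rows for $l=L$. The entries of $\theta_0$ again have variance one. In both ensembles a hidden matrix has Frobenius norm about $n$.

Dynamical isometry also requires the activation to work near its linear regime [5]. For a fixed $K\ge1$, we express this as

$$
\phi=\tanh,\qquad b^l=0,\qquad \frac1{KL}\le q\le\frac KL,\qquad 1\le\sigma^2\le1+\frac KL. \tag{DI}
$$

For comparison, $L(\sigma^2-1)$ lies between $2.5$ and $10$ in the deep experiments of [1]. Theorems 1 and 2 do not assume (DI).

### 3.3 Neural Tangent Kernel and Lazy Training

Following [9], we place the network in the NTK regime by centering its output and multiplying it by a large factor $\alpha$:

$$
F_\theta=\alpha\,(f_\theta-f_{\theta_0}),\qquad \mathcal L(\theta)=\frac1d\,\mathbb E\,|F_\theta(x)-y|^2,\qquad \theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t).
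$$

The expectation is over the data distribution, so $\mathcal L$ is also the test error.

Fix $\gamma\in(0,1/2]$. We call a run *stable* if each of its steps satisfies the sufficient decrease condition

$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\gamma\eta_t|\nabla\mathcal L(\theta_t)|^2. \tag{1}
$$

For a linearized network, (1) holds at every learning rate up to $1-\gamma$ times the critical one. Subcritical learning rates are the range studied in NTK theory.

## 4 Theoretical Results

### 4.1 The Range of a Deep Gaussian Network Has Small Entropy

Let $W_1,\dots,W_m$ be independent $n\times n$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries. Given matrices $\Delta_j$ and vectors $b_j$, define $\Phi_{\Delta,b}(x_0)=x_m$ by

$$
x_j=\phi\big(\sigma(W_j+\Delta_j)x_{j-1}+b_j\big).
$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\sigma\ge1$, $0<r\le1/2$ and $0<\tau\le1/4$. Put $H=\log(3m\sigma^m/r)$, and assume that $H\le m/2$ and $\tau^6n\ge Cm\log(n/r)$. Then, with probability at least $1-e^{-n}$,*

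$$
\log N\big(\Phi_{\Delta,b}([-1,1]^n),\,r\sqrt n\big)\le n\left(\frac{2H^2}{m}+Cm\tau\right)
$$

*simultaneously for all $\Delta,b$ with $\|\Delta_j\|_F\le\tau^3\sqrt n$ and $|b_j|\le n$.*

The cube itself has entropy of order $n\log(1/r)$ for small $r$. At unit gain, the theorem leaves only $o(n)$ of it, at every resolution $r=e^{-o(\sqrt m)}$. The perturbations may depend on all the $W_j$, and their relative size $\tau^3$ may be far larger than $r$.

The proof rests on one inequality. As measured by the Wills functional, a Gaussian layer acts like a contraction by $e^{-a}$, at a price of $a^2n$ in entropy. The gain is linear in $a$ and the price is quadratic. Spreading a total contraction $e^{-H}$ over $m$ layers therefore costs only $nH^2/m$. The activation costs nothing.

To handle the perturbations, we enclose every perturbed network in a family of sets that does not depend on $\Delta$. This family has only $e^{\tilde O(nm)}$ members, while the inequality fails with probability exponentially small in $n^2$. All proofs are in the appendix.

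### 4.2 No Accurate Network Lies Near Gaussian Initialization

We call a label $y\in\mathbb R^d$ *sub-Gaussian* if $\mathbb E e^{\langle v,y\rangle}\le e^{|v|^2/2}$ for all $v$. Examples with $\mathbb E|y|^2=d$ are standard Gaussian vectors, random sign vectors, and uniform points on the sphere of radius $\sqrt d$.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $0<\varepsilon\le1$ and $A\ge1$, and set*

$$
\delta=\frac{\varepsilon d}{n},\qquad m=\left\lceil\frac{C_0}{\delta}\log^2\frac{2A}{\delta}\right\rceil,\qquad \rho=c_0\left(\frac\delta m\right)^3 .
$$

*Assume that $L\ge m+2$, $n\ge m^{15}$ and $1\le\sigma^m\le A$, and let $\theta_0$ be Gaussian. Call a network admissible if its readout matrix has Frobenius norm at most $A\sqrt d$ and*

$$
\|\omega^l-\omega_0^l\|_F\le\rho n,\qquad |b^l|\le n\qquad\text{for }L-m\le l\le L-1 .
$$

*The earlier layers are unrestricted. With probability at least $1-e^{-n}$, every function $F$ that is an admissible network, or the difference of two, satisfies*

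$$
\mathbb E|F(x)-y|^2\ \ge\ \mathbb E|y|^2-\varepsilon d
$$

*for every joint distribution of $(x,y)$ with sub-Gaussian $y$.*

The depth needed is $n/d$ up to logarithmic factors. Thus the obstruction persists at arbitrarily large width if the output dimension grows with it. It disappears when $d$ is fixed and $n\to\infty$, in agreement with the theorems of [1].

The neighborhood of an orthogonal initialization is different.

**Proposition 1.** *Assume (DI) and $L\ge C$, where $C$ depends only on $K$. Let $\theta_0$ be orthogonal, let $x$ be uniform on the sphere of radius $\sqrt d$, and let $Y$ be a fixed orthogonal $d\times d$ matrix. There is a network $f$ such that*

- *$\|\omega^l-\omega_0^l\|_F\le\pi n/(L-2)$ for all $l<L$;*
- *its readout matrix has Frobenius norm at most $C\sqrt{Ld}$;*
- *its error $d^{-1}\mathbb E_x|f(x)-Yx|^2$ has expectation at most $C(1/L+1/d)$.*

Take $n\le Kd$ and $A=C\sqrt L$. Orthogonal hidden weights then need a relative change of only $O(1/L)$, whereas Gaussian ones need $\Omega(1/\log^6L)$. This comparison involves no lazy scaling.

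### 4.3 Orthogonal Networks During Training

**Theorem 3.** *Assume (DI), and let $\theta_0$ be orthogonal. Let $x$ be uniform on the sphere of radius $\sqrt d$, and let $y$ be any label with $\mathbb E|y|^2\le d$. Fix a matrix $Y$ with $\|Y\|\le1$, and put $\mathcal L_Y=d^{-1}\mathbb E|Yx-y|^2$.*

*There are $c,C>0$, depending only on $K$, such that the following holds for $0<\varepsilon\le1$ and $\alpha\ge C\sqrt{Ld}/\varepsilon$. With probability at least $1-C\varepsilon^{-2}(1/L+1/n)$, gradient descent with learning rate $\eta=cd^2/(\alpha^2L)$ reaches*

$$
\mathcal L(\theta_t)\le\mathcal L_Y+\varepsilon\qquad\text{at some step }t\le C/\varepsilon,
$$

*and the run is stable up to that step.*

The width may be as small as $d$, whatever the depth.

### 4.4 Separation in the NTK Regime

**Theorem 4.** *Fix $K\ge1$ and $\varepsilon,\gamma\in(0,1/2]$. There are $c,C>0$, depending only on these, such that the following holds. Assume (DI) and*

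$$
d\le n\le Kd,\qquad C\le L\le n^{1/15},\qquad C\sqrt{Ld}\le\alpha\le e^{c\sqrt L}.
$$

*Let $x$ be uniform on the sphere of radius $\sqrt d$, and let $y=Yx$ for a fixed orthogonal $Y$, so that $\mathcal L(\theta_0)=1$. Each of the following has probability at least $1-\varepsilon$.*

*(a) From orthogonal initialization, a stable run with constant learning rate reaches $\mathcal L\le\varepsilon$ within $C$ steps.*

*(b) From Gaussian initialization, every stable run with non-increasing learning rates satisfies*

$$
\mathcal L(\theta_t)\ge1-\varepsilon\qquad\text{for all }t\le\frac{c\,\alpha^2}{\log^{12}\alpha}.
$$

The range of $\alpha$ is non-empty once $L$ exceeds a constant multiple of $\log^2n$. At its upper end, Gaussian initialization needs $\exp(\Omega(\sqrt L))$ steps. The two networks have the same architecture, hyper-parameters and entrywise variances, and the Gaussian learning rate may be tuned separately.

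**Remark 1.** Part (b) is not a perturbation of the linear theory. Under (DI), each layer departs from linearity by a relative amount of order $1/L$. This is far larger than the resolution $1/\alpha$ at which the output must be controlled.

**Remark 2.** Stability is used only to bound the distance traveled. By Theorem 2, *any* algorithm that reaches $\mathcal L<1-\varepsilon$ from the Gaussian initialization must move $\theta$ by at least $cn/\log^6\alpha$. The orthogonal run moves it by at most $Cn/(\alpha\sqrt L)$.

## 5 Conclusion

Equal kernels at infinite width do not imply equal behavior in lazy training. Near unit gain, Gaussian layers discard entropy, and neither a 1-Lipschitz activation nor a small change of the weights restores it. Orthogonal layers in the dynamical isometry regime retain it. On tasks with high-dimensional outputs, this makes orthogonal initialization superpolynomially faster.

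The results have limits. The barrier says nothing about labels of low entropy, such as a few classes. Convergence from orthogonal weights is proved for the population loss, in the lazy scaling, and relative to linear predictors. The step count in Theorem 4(b) does not cover unstable runs. Finally, we have not optimized the exponents, and the required widths are far beyond practical sizes.

## A Appendix

We prove Theorem 1 in Sections A.1 and A.2, and Theorem 2 in Section A.3. Section A.4 treats orthogonal weights, and Section A.5 proves Theorem 4. Constants $c,C$ may change from line to line. They are absolute in Sections A.1–A.3.

We use four standard facts. The first is from [18], and the others can be found in [20].

- **Gordon's inequality.** Let $X_{tu}$ and $X'_{tu}$ be centered Gaussian processes with equal variances, continuous on a product of compact index sets. Suppose that $\mathbb EX_{tu}X_{t'u'}\ge\mathbb EX'_{tu}X'_{t'u'}$, with equality when $t=t'$. Then for continuous deterministic $k_{tu}$, the variable $\max_t\min_u(X_{tu}+k_{tu})$ is stochastically dominated by $\max_t\min_u(X'_{tu}+k_{tu})$.
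- **Sudakov's inequality**, in the following special case. If $T$ lies in a ball of radius $R$ and $E$ is a matrix, then
$$\log N(ET,s)\le CR^2\|E\|_F^2/s^2. \tag{2}$$
- **Gaussian isoperimetry.** A standard Gaussian vector lies within distance $s$ of a given closed set of measure at least $1/2$ with probability at least $1-e^{-s^2/2}$.
- **Concentration on the sphere.** A centered 1-Lipschitz function on the sphere of radius $\sqrt d$ in $\mathbb R^d$ has $L^4$ norm at most $C$.

### A.1 One Gaussian Layer

For a bounded set $T\subset\mathbb R^k$ and a standard Gaussian vector $g$, the Wills functional is

$$
\mathcal V(T)=(2\pi)^{-k/2}\int e^{-\operatorname{dist}(z,T)^2/2}\,dz=\mathbb E\exp\sup_{t\in T}\Big(\langle g,t\rangle-\frac{|t|^2}2\Big).
$$

It is monotone, subadditive under unions, and invariant under translations and isometric embeddings. Mourtada's contraction inequality [16] states that

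$$
\mathcal V(\Psi(T))\le\mathcal V(T)\qquad\text{for every 1-Lipschitz map }\Psi:T\to\mathbb R^k. \tag{3}
$$

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$.

**Lemma 1.** *Let $T\subset\mathbb R^n$ be bounded and $0<\tau\le1/2$.*

*(a) $\mathcal V(T+\tau\sqrt n\,\mathbb B)\le e^{2\tau n}\mathcal V(T)$.*

*(b) Some translate of the grid of cubes $Q$ of side $\tau^{-3/2}$ satisfies $\sum_Q\mathcal V(T\cap Q)\le e^{4\tau n}\mathcal V(T)$.*

*(c) $N(T,3\sqrt n)\le2\mathcal V(T)$.*

*(d) If $T$ lies in a ball of radius $\tau^{-3/2}\sqrt n$ and $\|E\|_F\le\tau^3\sqrt n$, then $N(ET,\tau\sqrt n)\le e^{C\tau n}$.*

*Proof.* By scaling and (3),

$$
(2\pi)^{-n/2}\int e^{-(1-\tau)\operatorname{dist}(z,T)^2/2}dz=(1-\tau)^{-n/2}\,\mathcal V(\sqrt{1-\tau}\,T)\le e^{\tau n}\mathcal V(T). \tag{4}
$$

(a) Use $(s-\tau\sqrt n)_+^2\ge(1-\tau)s^2-\tau n$ with $s=\operatorname{dist}(z,T)$, and apply (4).

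(b) We have

$$
\operatorname{dist}(z,T\cap Q)^2\ge(1-\tau)\operatorname{dist}(z,T)^2+\tau\operatorname{dist}(z,Q)^2.
$$

For fixed $z$, the sum $\sum_Qe^{-\tau\operatorname{dist}(z,Q)^2/2}$ factors over coordinates. Its average over a uniform shift of the grid is

$$
\big(1+\tau^{3/2}\sqrt{2\pi/\tau}\big)^n\le e^{\sqrt{2\pi}\,\tau n}.
$$

Integrating in $z$ and applying (4) proves (b). The integrated upper bound is continuous in the shift and $1+\sqrt{2\pi}<4$, so a rational shift works. The shift can therefore be chosen measurably in $T$.

(c) Take a maximal $3\sqrt n$-separated subset of $T$. The open balls of radius $\frac32\sqrt n$ about its points are disjoint. Each contributes at least $\mathbb P(|g|<\frac32\sqrt n)\ge\frac12$ to $\mathcal V(T)$.

(d) This is (2). ∎

The next lemma is the central estimate.

**Lemma 2.** *Let $W$ be an $n\times k$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries. For every bounded $T\subset\mathbb R^k$ and every $a\ge0$,*

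$$
\mathbb E\,\mathcal V(WT)\le2e^{a^2n}\,\mathcal V(e^{-a}T).
$$

*Proof.* Suppose first that $T$ is a finite subset of a sphere of radius $R$ centered at the origin. Put $\mu=e^{-a}$. For $t\in T$ and $u\in\mathbb R^n$ with $|u|=\mu\sqrt n$, define

$$
X_{tu}=\langle u,Wt\rangle+\mu R\,\xi,\qquad X'_{tu}=\mu\langle g,t\rangle+\frac R{\sqrt n}\langle g',u\rangle,
$$

where $\xi\in\mathbb R$, $g\in\mathbb R^k$ and $g'\in\mathbb R^n$ are standard Gaussian and independent of each other and of $W$. Then

$$
\mathbb EX_{tu}X_{t'u'}-\mathbb EX'_{tu}X'_{t'u'}=\Big(\mu^2-\frac{\langle u,u'\rangle}n\Big)\big(R^2-\langle t,t'\rangle\big)\ge0,
$$

with equality when $t=t'$.

Fix $z\in\mathbb R^n$. Apply Gordon's inequality with $k_{tu}=-\langle u,z\rangle$ and take exponential moments. Both sides factor by independence:

$$
e^{\mu^2R^2/2}\;\mathbb E\,e^{-\mu\sqrt n\operatorname{dist}(z,WT)}\le\mathbb E\,e^{\mu\max_t\langle g,t\rangle}\;\mathbb E\,e^{-\mu\sqrt n\,|z-Rg'/\sqrt n|}.
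$$

The first factor on the right equals $e^{\mu^2R^2/2}\mathcal V(\mu T)$. Now use $-s^2/2\le\mu^2n/2-\mu\sqrt n\,s$ and integrate in $z$. The shift by $Rg'/\sqrt n$ disappears, and we obtain

$$
\mathbb E\mathcal V(WT)\le\mathcal V(\mu T)\,\frac{e^{\mu^2n/2}}{(2\pi)^{n/2}}\int e^{-\mu\sqrt n|z|}dz=\mathcal V(\mu T)\,\frac{e^{\mu^2n/2}\,\mu^{-n}\,n!}{(2n)^{n/2}\,\Gamma(n/2+1)}.
$$

By Stirling's bounds, $n!/\big((2n)^{n/2}\Gamma(n/2+1)\big)\le2e^{-n/2}$. Since $\mu^2-1-2\log\mu=e^{-2a}-1+2a\le2a^2$, the claim follows.

For a general finite $T$, lift each $t$ to $(t,\sqrt{R^2-|t|^2})\in\mathbb R^{k+1}$ and add an independent column to $W$. After translation by $(0,-R)$, the lifted set converges to $T\times\{0\}$ as $R\to\infty$. Translation invariance and Fatou's lemma give the claim for $T$. For bounded $T$, apply monotone convergence along finite subsets with dense union. ∎

**Lemma 3.** *Let $W$ be as in Lemma 2 with $k=n$. Let $1/n\le\tau\le1/2$, and let $P$ be a fixed subset of a ball of radius $\tau^{-3/2}\sqrt n$. With probability at least $1-e^{-\tau^6n^2/2}$,*

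$$
\mathcal V(WP)\le e^{(a^2+C\tau)n}\,\mathcal V(e^{-a}P). \tag{5}
$$

*Proof.* By Lemma 2 and Markov's inequality, the closed set

$$
\{W':\mathcal V(W'P)\le4e^{a^2n}\mathcal V(e^{-a}P)\}
$$

has probability at least $1/2$. By isoperimetry, with the stated probability we can write $W=W'+E$, where $W'$ is in this set and $\|E\|_F\le\tau^3\sqrt n$.

By Lemma 1(d), the set $WP\subset W'P+EP$ is covered by $e^{C\tau n}$ translates of $W'P+\tau\sqrt n\,\mathbb B$. Lemma 1(a) now gives (5), the factor $4$ being absorbed because $\tau n\ge1$. ∎

### A.2 Proof of Theorem 1

**Rescaling.** Put $a=H/m\le1/2$ and $\lambda_j=m^{-1}(e^a/\sigma)^j$. These numbers increase from $\lambda_0=1/m$ to $\lambda_m=3/r$. The variables $z_j=\lambda_jx_j$ satisfy

$$
z_j=\phi_j\big((W_j+\Delta_j)\,e^az_{j-1}+\lambda_jb_j\big),\qquad \phi_j(s)=\lambda_j\phi(s/\lambda_j).
$$

Each $\phi_j$ is 1-Lipschitz and takes values in $[-\lambda_j,\lambda_j]$.

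**Sets that do not depend on the perturbation.** Let $G=\tau\mathbb Z^n\cap[-10n/r,10n/r]^n$. We define finite families $\mathcal T_j$ of subsets of $[-\lambda_j,\lambda_j]^n$, starting from $\mathcal T_0=\{[-\lambda_0,\lambda_0]^n\}$.

For each $T\in\mathcal T_{j-1}$, choose a grid by Lemma 1(b). Call the non-empty sets $P=e^a(T\cap Q)$ the *pieces* of $T$. Since $e^a\le2$, each piece lies in a ball of radius $\tau^{-3/2}\sqrt n$. Let $\mathcal T_j$ consist of all sets

$$
T_{P,v}=\phi_j\big(W_jP+v+2\tau\sqrt n\,\mathbb B\big),
$$

where $P$ is a piece of a member of $\mathcal T_{j-1}$ and $v\in G$.

Each set has at most $(8/r)^n$ pieces, and $|G|\le(21n/(r\tau))^n$. The hypothesis on $n$ implies $\tau\ge1/n$. Hence there are at most $\exp(Cnm\log(n/r))$ pieces over all levels.

The pieces used at level $j$ depend only on $W_1,\dots,W_{j-1}$. Lemma 3 therefore applies to each of them conditionally, with $W=W_j$. By the union bound and the hypothesis on $n$, inequality (5) holds for every piece at every level with probability at least $1-e^{-n}$. We work on this event.

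**Covering a perturbed network.** Fix any permitted $\Delta$ and $b$. We claim that the set of possible values of $z_j$ is covered by members of $\mathcal T_j$ whose Wills functionals sum to at most

$$
\exp\big(n/m+j(a^2+C\tau)n\big). \tag{6}
$$

For $j=0$ this holds because $\mathcal V([-\lambda_0,\lambda_0]^n)=(1+2\lambda_0/\sqrt{2\pi})^n\le e^{n/m}$.

Let $T$ belong to the cover at level $j-1$, and let $P$ be one of its pieces. The points of $\Delta_jP+\lambda_jb_j$ have norm at most $9n/r$. By Lemma 1(d) and rounding, they are covered by $e^{C\tau n}$ balls of radius $2\tau\sqrt n$ with centers $v\in G$. So whenever $e^az_{j-1}\in P$, the point $z_j$ lies in one of the corresponding sets $T_{P,v}$.

By (3), Lemma 1(a) and (5),

$$
\mathcal V(T_{P,v})\le e^{4\tau n}\mathcal V(W_jP)\le e^{(a^2+C\tau)n}\mathcal V(T\cap Q).
$$

Sum over the selected $v$, then over $Q$ using Lemma 1(b), and then over $T$. The total grows by a factor of at most $e^{(a^2+C\tau)n}$, with $C$ independent of $j$. This proves (6).

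At $j=m$, subadditivity gives

$$
\log\mathcal V\Big(\frac3r\,\Phi_{\Delta,b}([-1,1]^n)\Big)\le n\Big(\frac{1+H^2}m+Cm\tau\Big).
$$

Since $H\ge1$, Lemma 1(c) completes the proof. ∎

### A.3 Proof of Theorem 2

We apply Theorem 1 to the last $m$ hidden layers, whose input always lies in $[-1,1]^n$. Take $r=c_1\delta^2/A$ and $\tau=c_1\delta/m$ for a small absolute constant $c_1$. Put $c_0=c_1^3$, so that $\rho=\tau^3$.

We first check the hypotheses. Write $\ell=\log(2A/\delta)$. Since $\sigma^m\le A$, we have $H\le C(1+\log C_0)\ell$, where $C$ depends only on $c_1$. For large $C_0$ this gives

$$
2H^2/m\le\delta/24,\qquad H\le m/2,\qquad \tau\ge m^{-2}.
$$

Also $\log(1/r)\le m$. The width hypothesis of Theorem 1 then follows from $n/\log n\ge Cm^{14}$, which holds because $n\ge m^{15}$ and $m$ is large.

Thus, for every admissible network, the possible values of $x^{L-1}$ are covered by $e^{\delta n/12}$ balls of radius $r\sqrt n$. By (2), the readout maps each such ball into at most

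$$
\exp(Cr^2A^2n/\varepsilon^2)\le e^{\delta n/24}
$$

balls of radius $\varepsilon\sqrt d/8$. The range of the network is therefore covered by $e^{\varepsilon d/8}$ balls of that radius. Taking differences if needed, the range of $F$ lies within $\varepsilon\sqrt d/4$ of a finite set $S$ with $\log|S|\le\varepsilon d/4$.

For sub-Gaussian $y$, Jensen's inequality gives

$$
\mathbb E\max_{s\in S}\big(\langle s,y\rangle-|s|^2/2\big)\le\log\sum_{s\in S}\mathbb Ee^{\langle s,y\rangle-|s|^2/2}\le\log|S|.
$$

Hence $\mathbb E\operatorname{dist}(y,S)^2\ge D:=(\mathbb E|y|^2-\varepsilon d/2)_+$. Sub-Gaussianity also gives $D\le d$. By the triangle inequality in $L^2$,

$$
\mathbb E|F(x)-y|^2\ge\big(\sqrt D-\varepsilon\sqrt d/4\big)_+^2\ge D-\varepsilon d/2\ge\mathbb E|y|^2-\varepsilon d.\qquad∎
$$

### A.4 Orthogonal Networks

In this section constants depend only on $K$. Put $\psi=n/d$, $\nu=1/L+1/n$ and $O_l=\omega^l/\sqrt n$. We may assume that $L\ge C$, since otherwise Theorem 3 is vacuous.

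At initialization, write $O_1=U_1\iota$, where $\iota:\mathbb R^d\to\mathbb R^n$ is the coordinate embedding and $U_1$ is Haar. Set

$$
U_l=O_l\cdots O_2U_1\quad(l\le L-1),\qquad B=O_LU_{L-1}.
$$

The matrices $U_1,\dots,U_{L-1},B$ are independent and Haar, and $BB^T=I_d$. We have $h^l=U_lp_l$, where

$$
p_1=\sqrt{q\psi}\,\iota x,\qquad p_{l+1}=\sigma U_l^T\tanh(U_lp_l).
$$

Let $M_l=U_l^T\operatorname{diag}(\tanh'(h^l))U_l$, so that $\|M_l\|\le1$. Define a reference sequence by

$$
\bar p_1=p_1,\qquad\beta_l=1-|\bar p_l|^2/n,\qquad\bar p_{l+1}=\sigma\beta_l\bar p_l.
$$

The numbers $\beta_l$ are deterministic because $|p_1|^2=qn$. Both $|p_l|^2/n$ and $|\bar p_l|^2/n$ are at most $\sigma^{2L}q\le C/L$. In particular, $\kappa=\sigma^{L-2}\beta_1\cdots\beta_{L-1}$ lies in $[c,C]$.

**Lemma 4.** *Let $v=B^TYx$ with $\|Y\|\le1$. With expectations over $x$ and the initialization,*

$$
\mathbb E|p_l-\bar p_l|^2\le C\nu qn\quad(l\le L),\qquad \mathbb E|M_{L-1}\cdots M_lv-\beta_{L-1}\cdots\beta_lv|^2\le C\nu d\quad(l\le L-1).
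$$

*Proof.* Let $U$ be Haar, let $p,w$ be fixed vectors, and put $s=|p|^2/n$. Define

$$
\zeta=U^T\tanh(Up)-p,\qquad M=U^T\operatorname{diag}(\tanh'(Up))U.
$$

We use $\tanh t=t-t^3/3+O(|t|^5)$ and $\tanh't=1-t^2+O(t^4)$, together with $|\tanh t-t|\le|t|^3$ and $|\tanh't-1|\le t^2$. The moments of a uniform unit vector then give

$$
\mathbb E\zeta=-\frac{|p|^2p}{n+2}+O(s^2|p|),\qquad\mathbb E|\zeta|^2\le Cs^2|p|^2, \tag{7}
$$

$$
\mathbb E(M-I)w=-\frac{|p|^2w+2\langle p,w\rangle p}{n+2}+O(s^2|w|),\qquad\mathbb E|(M-I)w|^2\le Cs^2|w|^2. \tag{8}
$$

Let $\mathcal F_k$ be generated by $x,B,U_1,\dots,U_{k-1}$. Suppose that an adapted process $e_k$ starts from zero and that, for some scale $R$, its increments $Z_k=e_{k+1}-e_k$ satisfy

$$
\|Z_k\|_{L^2}\le\frac{CR}L,\qquad\|\mathbb E[Z_k\mid\mathcal F_k]\|_{L^2}\le\frac CL\big(\|e_k\|_{L^2}+\sqrt\nu R\big). \tag{9}
$$

Expanding the square gives $\mathbb E|e_{k+1}|^2\le(1+C/L)\mathbb E|e_k|^2+C\nu R^2/L$. Hence $\mathbb E|e_k|^2\le C\nu R^2$ for $k\le L$.

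For the first claim, take $e_k=p_k-\bar p_k$ and $R=\sqrt{qn}$. The map $p\mapsto(\sigma-1)p-\sigma|p|^2p/n$ is $C/L$-Lipschitz on $\{|p|^2\le Cn/L\}$. So (7) implies (9).

For the second claim, take $R=\sqrt d$ and

$$
e_k=M_{k-1}\cdots M_lv-\beta_{k-1}\cdots\beta_lv\qquad(k\ge l).
$$

The first claim shows that $(|p_k|^2-|\bar p_k|^2)/n$ has $L^2$ norm at most $C\sqrt\nu/L$. Since $B$ is independent of $x$ and the $U_j$, we also have $\mathbb E\langle p_k/|p_k|,v\rangle^2\le d/n\le\nu R^2$. Inserting these two estimates in (8) gives (9). ∎

**Proof of Proposition 1.** Both $\iota$ and $B^TY$ are isometries, so some orthogonal matrix $Q$ satisfies $Q\iota=B^TY$. After composing with a reflection if necessary, we have $\det Q=1$ and $\|BQ\iota-Y\|_F\le2$. Dividing the rotation angles of $Q$ by $L-2$ gives an orthogonal $S$ with $S^{L-2}=Q$ and $\|S-I\|\le\pi/(L-2)$.

For $2\le l\le L-1$, replace $O_l=U_lU_{l-1}^T$ by $U_lSU_{l-1}^T$. This moves $\omega^l$ by at most $\pi n/(L-2)$ in Frobenius norm. It replaces $U_l$ by $U_lS^{l-1}$, and conditionally on $B$ these matrices are again independent and Haar. The first bound of Lemma 4 therefore applies to the new sequence $p'_l$.

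With the readout $O_L/(\kappa\sqrt{q\psi})$, the output is $BQp'_L/(\sigma\kappa\sqrt{q\psi})$. Since $\bar p_L=\sigma\kappa\sqrt{q\psi}\,\iota x$, its mean squared distance from $BQ\iota x$ is at most $C\nu d$. Finally, $\mathbb E|(BQ\iota-Y)x|^2\le4$. ∎

For training, we use the norm $\|F\|_{\mathcal D}^2=d^{-1}\mathbb E|F|^2$ over the data, and the coordinates

$$
w=\frac{\alpha\sqrt L}d(\theta-\theta_0).
$$

A learning rate $\eta$ in $\theta$ corresponds to $\tilde\eta=\eta\alpha^2L/d^2$ in $w$.

**Lemma 5.** *(a) If $|w|\le\alpha/\sqrt d$, then for every direction $\dot w$,*

$$
\|DF(w)[\dot w]\|_{\mathcal D}\le C|\dot w|,\qquad\|D^2F(w)[\dot w,\dot w]\|_{\mathcal D}\le C\frac{\sqrt{Ld}}\alpha|\dot w|^2.
$$

*(b) There is a point $w^*$, depending on $\theta_0$, with $|w^*|\le C$ and $\mathbb E_{\theta_0}\|DF(0)[w^*]-Yx\|_{\mathcal D}^2\le C\nu$.*

*Proof.* Put $u^l=h^l/\sqrt{q\psi}$ and $\chi(s)=\tanh(\sqrt{q\psi}\,s)/\sqrt{q\psi}$. Then

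$$
u^1=O_1x,\qquad u^l=\sigma O_l\chi(u^{l-1})\quad(2\le l\le L-1),\qquad f_\theta=\sqrt\psi\,u^L,
$$

where $u^L:=O_L\chi(u^{L-1})$. The function $\chi$ is odd and 1-Lipschitz, and $|\chi''|\le\sqrt{q\psi}$.

(a) In the stated ball, the changes of the $O_l$ have Frobenius norms summing to at most one. Every product of consecutive factors $\sigma\|O_l\|$ is therefore at most $C$. Thus $\chi(u^l)$ is an odd $C$-Lipschitz function of $x$. Concentration on the sphere, applied row by row, gives $\|E\chi(u^l)\|_{L^4}\le C\|E\|_F$ for every matrix $E$. The same holds for $Ex$.

The direction $\dot w$ corresponds to velocities $\dot O_l=E_l$ with

$$
\Sigma:=\sum_l\|E_l\|_F\le\frac{\sqrt d\,|\dot w|}{\alpha\sqrt\psi}.
$$

The chain rule gives $\|\dot u^l\|_{L^4}\le C\Sigma$ for all $l\le L$. Differentiating again produces two source terms at each layer. One has $L^2$ norm at most $C\|E_l\|_F\Sigma$. The other comes from $\chi''$ and has $L^2$ norm at most $C\sqrt{q\psi}\,\Sigma^2$. Hence

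$$
\|\ddot u^L\|_{L^2}\le C(1+L\sqrt{q\psi})\Sigma^2\le C\sqrt{L\psi}\,\Sigma^2.
$$

Multiplying both bounds by $\alpha\sqrt{\psi/d}$ proves (a).

(b) For $2\le l\le L-1$, let $E_l=U_lB^TY\iota^TU_{l-1}^T$, so that $\|E_l\|_F\le\sqrt d$. At initialization, the derivative of $u^L$ with respect to $O_l$ in this direction is

$$
\sigma^{L-1-l}\,BM_{L-1}\cdots M_l\,B^TY\iota^Tp_l/\sqrt{q\psi}.
$$

Replace $p_l$ by $\bar p_l=\sigma^{l-1}\beta_1\cdots\beta_{l-1}\sqrt{q\psi}\,\iota x$, and then each $M_k$ by $\beta_k$. The result is $\kappa Yx$. By Lemma 4, the mean squared error of these replacements is at most $C\nu d$.

Let $w^*$ correspond to the changes $E_l/(\alpha\sqrt\psi\,\kappa(L-2))$ of these $L-2$ matrices. The triangle inequality gives the error bound, and $|w^*|\le L/(\kappa(L-2))\le C$. ∎

**Proof of Theorem 3.** By Lemma 5(b) and Markov's inequality, $\|DF(0)[w^*]-Yx\|_{\mathcal D}\le\varepsilon/8$ with the stated probability.

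The lower bound on $\alpha$ places the ball $\Omega=\{|w|\le2|w^*|+1\}$ inside the domain of Lemma 5(a). So the gradient and Hessian of $\mathcal L$, in the coordinates $w$, are bounded on $\Omega$ by a constant $C_1$. Take $\tilde\eta=1/C_1$.

Expand $F(w^*)$ about $w$ and about $0$, and recall that $F(0)=0$. If the constant in the lower bound on $\alpha$ is large enough, then

$$
\big\|DF(w)[w-w^*]-(F(w)-Yx)\big\|_{\mathcal D}\le\varepsilon/4\qquad(w\in\Omega). \tag{10}
$$

Suppose that $|w_t-w^*|\le|w^*|$ and $\mathcal L(w_t)\le1$, as is the case at $t=0$. The next step has length at most one, so it stays in $\Omega$ and

$$
\mathcal L(w_{t+1})\le\mathcal L(w_t)-\tfrac12\tilde\eta|\nabla\mathcal L(w_t)|^2.
$$

This is stability. By (10) and convexity of the squared norm,

$$
\langle\nabla\mathcal L(w_t),w_t-w^*\rangle\ge\mathcal L(w_t)-\mathcal L_Y-\varepsilon/2.
$$

Combining the last two inequalities gives

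$$
|w_{t+1}-w^*|^2\le|w_t-w^*|^2-2\tilde\eta\big(\mathcal L(w_{t+1})-\mathcal L_Y-\varepsilon/2\big).
$$

As long as $\mathcal L(w_{t+1})>\mathcal L_Y+\varepsilon$, the squared distance falls by at least $\tilde\eta\varepsilon$ and the induction continues. This can happen at most $|w^*|^2/(\tilde\eta\varepsilon)\le C/\varepsilon$ times. ∎

### A.5 Proof of Theorem 4

Constants may now depend on $K$, $\varepsilon$ and $\gamma$. We first show that the initial Gaussian gradient is not small. This bounds every stable learning rate.

**Lemma 6.** *In the setting of Theorem 4, Gaussian initialization satisfies $|\nabla\mathcal L(\theta_0)|\ge c\alpha/d$ with probability at least $1-\varepsilon/2$.*

*Proof.* Let $\bar h^l$ be the pre-activations of the linear network with the same weights. Write $\bar h^{L-1}=Px$ and $Z_l=\langle x^l,\bar h^l\rangle/n$.

Given $x$ and the earlier layers, the pairs $(h_i^l,\bar h_i^l)$ are i.i.d. centered Gaussian. Their variances are $q_l=\sigma^2|x^{l-1}|^2/n$ and $\bar q_l=\sigma^2|\bar h^{l-1}|^2/n$, and their covariance is $\sigma^2Z_{l-1}$. For $l=1$, all three are to be read as $q$. Chi-squared moments give

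$$
\mathbb Eq_l^2,\ \mathbb E\bar q_l^2\le\sigma^{4L}(1+2/n)^Lq^2\le Cq^2.
$$

By Gaussian integration by parts, the conditional mean of $Z_l$ is $a_l\sigma^2Z_{l-1}$, where $a_l=\mathbb E_\xi\tanh'(\sqrt{q_l}\,\xi)$. Since $e^{-t^2}\le\tanh't\le1$, Jensen's inequality gives $e^{-q_l}\le a_l\le1$. The conditional variance of $Z_l$ is at most $3q_l\bar q_l/n$. Unrolling the recursion yields

$$
Z_{L-1}\ge q\,e^{-\sum_lq_l}-\mathcal R,\qquad \mathcal R\ge0,\qquad\mathbb E\mathcal R\le CqL/\sqrt n.
$$

Moreover, $\mathbb E\sum_lq_l\le C$ and $\mathbb E\|P\|_F^2\le Cqn$. By Markov's inequality, with probability at least $1-\varepsilon/2$ over the weights,

$$
\mathbb E_x\sum_lq_l\le C,\qquad \mathbb E_x\mathcal R\le CqL/\sqrt n,\qquad \|P\|_F^2\le Cqn.
$$

Since $n\ge L^{15}$ and $L$ is large, Jensen's inequality gives $\mathbb E_xZ_{L-1}\ge cq$. Therefore

$$
cqn\le\big\langle\mathbb E_x[x^{L-1}x^T],P\big\rangle\le C\sqrt{qn}\;\big\|\mathbb E_x[x^{L-1}x^T]\big\|_F.
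$$

The lemma follows because $Y$ is orthogonal and

$$
\nabla_{\omega^L}\mathcal L(\theta_0)=-\frac{2\alpha}{d\sqrt{qn}}\,Y\,\mathbb E_x[x\,(x^{L-1})^T].\qquad∎
$$

Part (a) of Theorem 4 is Theorem 3 with $\mathcal L_Y=0$.

For part (b), apply Theorem 2 with $A=\alpha^2$. Since $\varepsilon/K\le\delta\le\varepsilon$, we have $m\le C\log^2\alpha$ and $\rho\ge c/\log^6\alpha$. If the constant in the upper bound on $\alpha$ is small enough, then $m+2\le L$. It follows that $n\ge m^{15}$ and $\sigma^m\le e^{K/2}\le A$.

With probability at least $1-\varepsilon$, the conclusions of Theorem 2 and Lemma 6 hold and $\|\omega_0^L\|_F\le2\sqrt{nd}$. On this event, suppose that $|\theta-\theta_0|\le\rho n$. As $\rho\le d/n$, we have $\|\omega^L\|_F\le3\sqrt{nd}$, and so

$$
\|\alpha V\|_F\le3\alpha\sqrt{KLd}\le A\sqrt d.
$$

Thus $\alpha f_\theta$ and $\alpha f_{\theta_0}$ are admissible, and Theorem 2 gives

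$$
\mathcal L(\theta)\ge1-\varepsilon\qquad\text{whenever }|\theta-\theta_0|\le\rho n. \tag{11}
$$

For a stable run, summing (1) gives $\sum_{s<t}\eta_s|\nabla\mathcal L(\theta_s)|^2\le1/\gamma$. The first term of this sum and Lemma 6 show that $\eta_0\le Cd^2/\alpha^2$. If the learning rates do not increase, the Cauchy–Schwarz inequality gives

$$
|\theta_t-\theta_0|^2\le\Big(\sum_{s<t}\eta_s\Big)\Big(\sum_{s<t}\eta_s|\nabla\mathcal L(\theta_s)|^2\Big)\le\frac{Ctd^2}{\alpha^2}.
$$

This is at most $\rho^2n^2$ for all $t\le c\alpha^2/\log^{12}\alpha$. By (11), the proof is complete. ∎
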